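\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\braket}[2]{\langle{#1}|{#2}\rangle}
\newcommand{\proj}[1]{|{#1}\rangle\!\langle{#1}|}

\begin{document}

\title{Certain Localization of a Quantum Change Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A source emits $n$ particles and switches, at a uniformly random position, between two known pure states of overlap $0<c<1$. A measurement that names this position without error must sometimes abstain, and its optimal success probability tends to $(1-c)/(1+c)$ for large $n$. We determine how much resolution one must give up in order never to abstain. A list of $L=\lceil(1+c)/(1-c)\rceil$ candidates suffices for every $n$, and for all large $n$ no shorter list does. Our lists consist of two windows of consecutive positions. With a single window of length $L$, the optimal success probability tends to $(1-c^L)/(1+c^L)$. Local measurements cannot exceed this limit, and they need all $n$ candidates to avoid abstention. In contrast, our lists can be produced online with a quantum memory of dimension $3L-4$.
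\end{abstract}
\maketitle

When a device starts to misbehave, one wants to know when the trouble began. Often the answer need not be a single instant. A few suspects can be inspected one by one, provided that the right one is sure to be among them. If the device emits nonorthogonal quantum states, it is not obvious that such a guarantee can be given, because any two of its possible histories overlap.

In the quantum change point problem~\cite{qcp}, a source emits $n$ particles, first in a known pure state $\ket0$ and, from some position on, in a known pure state $\ket\phi$, with overlap $c$. Sent\'{\i}s, Calsamiglia and Mu\~noz-Tapia~\cite{exact} found the best measurement that either names the position correctly or declares itself inconclusive. For long sequences it succeeds with probability $1/\Lambda$, where
\begin{equation}
\Lambda=\frac{1+c}{1-c}\,.
\end{equation}
Adaptive local measurements were later shown to be just as good for $c\le 1/2$, and asymptotically up to $c=(\sqrt5-1)/2$~\cite{online}. Extensions to channels~\cite{nakahira} and to temporary changes~\cite{interval} have also been studied.

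Two works have asked what is gained by accepting a less precise answer. Mart\'{\i}nez Vargas and Mu\~noz-Tapia~\cite{certified} allowed a guess that misses by at most $\Delta$ positions, and obtained numerical values and a lower bound for its success probability. Johnston, Lovitz, Russo and Sikora~\cite{jlrs1,jlrs2} call a set of states $L$-learnable if some measurement always returns at most $L$ candidates that include the true one. For the change point they showed that, as $n\to\infty$, this requires $L\ge\Lambda$ (Theorem~32 of Ref.~\cite{jlrs2}). Their row-sum criterion (Proposition~4) matches this condition for $L=2$, that is, for $c\le1/3$. Their general sufficient criterion (Theorem~2), however, asks for $L\gtrsim 2c^2n/(1+c^2)$, a fixed fraction of the whole sequence.

In this Letter we close the gap. We construct, for every $n$ and every $0<c<1$, a measurement that never errs, never abstains, and returns at most $\lceil\Lambda\rceil$ candidates. For long sequences, the optimal list size is thus the reciprocal of the limiting success probability of Ref.~\cite{exact}, rounded up. We then show that the lists must be allowed to have a gap, that local measurements cannot exploit gaps, and that a quantum memory of size independent of $n$ can. The same tools solve the problem of Ref.~\cite{certified} in the limit of long sequences.

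We first express the task in terms of the Gram matrix, as in Refs.~\cite{exact,certified,jlrs1}. The particles can be taken to be qubits, with $\ket0$ and $\ket\phi$ real and $0<c=\braket0\phi<1$. The $n\ge2$ equally likely hypotheses are
\begin{equation}
\ket{\Psi_k}=\ket0^{\otimes(k-1)}\ket\phi^{\otimes(n-k+1)},\quad k=1,\dots,n,
\end{equation}
with Gram matrix $G_{ik}=c^{|i-k|}$. A measurement with list size $L$ has an element $E_S\ge0$ for each $S\subseteq\{1,\dots,n\}$ with $|S|\le L$, and one inconclusive element. Errors are forbidden, so $E_S\ket{\Psi_k}=0$ for $k\notin S$. The matrices $(\Gamma_S)_{ik}=\bra{\Psi_i}E_S\ket{\Psi_k}$ then satisfy
\begin{equation}\label{sdp}
\begin{gathered}
\Gamma_S\ge0,\qquad \Gamma_S\ \mbox{vanishes outside}\ S\times S,\\
\Gamma:=\sum_S\Gamma_S\le G,
\end{gathered}
\end{equation}
and the probability of a conclusive answer is $P=\tr\Gamma/n$. Conversely, the source states are linearly independent, so their span contains vectors $\ket{\tilde\Phi_k}$ with $\braket{\tilde\Phi_i}{\Psi_k}=\delta_{ik}$. Any solution of Eq.~\eqref{sdp} is realized by $E_S=\sum_{i,k}(\Gamma_S)_{ik}\ket{\tilde\Phi_i}\!\bra{\tilde\Phi_k}$. We have $P=1$ exactly when $\Gamma=G$. Let $L_n$ be the least $L$ for which this is possible. In matrix theory it is called the factor width of $G$~\cite{boman}.

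It is convenient to work with Fourier series. For a real function $h(\theta)=\sum_m h_me^{im\theta}$, let $T[h]$ be the $n\times n$ matrix with entries $h_{i-k}$. Recall that $h\ge0$ implies $T[h]\ge0$. Then $G=T[f_c]$, with the Poisson kernel
\begin{equation}\label{poisson}
f_c(\theta)=\frac{1-c^2}{|1-ce^{i\theta}|^2}
=\frac{\Lambda}{\cos^2\frac\theta2+\Lambda^2\sin^2\frac\theta2}\,.
\end{equation}
For $\ket\theta=\sum_{k=1}^ne^{ik\theta}\ket k$, the Fourier coefficients of $\bra\theta G\ket\theta/n$ are $(1-|m|/n)_+\,c^{|m|}$, where $z_+=\max\{z,0\}$. Hence
\begin{equation}\label{fejer}
\Big|\frac{\bra\theta G\ket\theta}{n}-f_c(\theta)\Big|\le\epsilon_n:=\frac{2c}{n(1-c)^2}\,.
\end{equation}
To a measurement we associate the function $p(\theta)=\bra\theta\Gamma\ket\theta/n$. Its mean over $\theta$ is $P$, and
\begin{equation}\label{two}
p(\theta)\le f_c(\theta)+\epsilon_n\,,\qquad p(\theta)\le LP\,.
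\end{equation}
The second inequality holds because $\bra\theta\Gamma_S\ket\theta\le|S|\,\tr\Gamma_S$. If $\Gamma=G$, it gives $L\ge p(0)\ge\Lambda-\epsilon_n$, which is the argument for necessity in Ref.~\cite{jlrs2}.

This argument also suggests what an optimal measurement looks like. It is tight only if the $\Gamma_S$ are multiples of $\proj S$, where $\ket S=\sum_{k\in S}\ket k$ and $|S|=L$. We therefore need a random set of exactly $L$ integers whose pair correlations decay exactly geometrically. A single interval of fixed length will not do, but two intervals will.

Fix an integer $L\ge2$ and suppose first that $\Lambda=L$, that is,
\begin{equation}
c=c_L:=\frac{L-1}{L+1}\,.
\end{equation}
Take $L$ consecutive integers, cut them at a uniformly random place, and separate the two pieces by a geometrically distributed gap. Explicitly, for integers $x\le y$ and $1\le a\le L-1$, let
\begin{equation}\label{lists}
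\begin{split}
S_{xya}={}&\{x-a+1,\dots,x\}\\
&\cup\{y+1,\dots,y+L-a\}.
\end{split}
\end{equation}
We claim that, entry by entry,
\begin{equation}\label{identity}
\sum_{x\le y}\sum_{a=1}^{L-1}\frac{(1-c)c^{y-x}}{L(L-1)}\proj{S_{xya}}
=\sum_{i,k\in\mathbb Z}c^{|i-k|}\ket i\!\bra k .
\end{equation}

To prove this, fix $a$ and the gap $g=y-x$. The number of translates of the set that contain both $k$ and $k+m$ equals the number of pairs $(i,i+m)$ in the set. For $m\ge0$, the entry $(k,k+m)$ on the left is therefore $C_m/L$, where $C_m$ is the mean number of such pairs when $a$ is uniform and $g$ has independently the distribution $(1-c)c^g$. Write $C_m=A_m+B_m$, where $A_m$ counts pairs within one window and $B_m$ counts pairs across the gap. For $0\le m\le L$,
\begin{equation}
A_m=\frac{2}{L-1}\sum_{a=1}^{L-1}(a-m)_+=\frac{(L-m)(L-m-1)}{L-1}\,.
\end{equation}
When $g=0$ the set is an interval and has $L-m$ pairs in all, so the mean number of pairs across the cut is
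\begin{equation}
X_m=L-m-A_m=\frac{m(L-m)}{L-1}\,.
\end{equation}
Both $A_m$ and $X_m$ vanish for $m\ge L$. Opening the gap adds $g$ to every distance across it. Thus $B_m=(1-c)\sum_{g=0}^mc^gX_{m-g}$, and $B_m=cB_{m-1}+(1-c)X_m$. For $1\le m\le L$ we find
\begin{align}
C_m-cC_{m-1}&=A_m-cA_{m-1}+(1-c)X_m\nonumber\\
&=\frac{L-m}{L-1}\,\big[L-1-c(L+1)\big]=0 .
\end{align}
For $m>L$, all three terms on the right of the first line vanish. Since $C_0=L$, we have $C_m=Lc^m$, which proves Eq.~\eqref{identity}.

Restricting Eq.~\eqref{identity} to the indices $1,\dots,n$ gives a solution of Eq.~\eqref{sdp} with $\Gamma=G$. The lists are $S_{xya}\cap\{1,\dots,n\}$, and no further adjustment is needed at the ends of the sequence. If $c<c_L$, we first apply to each particle an isometry $\ket0\mapsto\ket0\ket\alpha$, $\ket\phi\mapsto\ket{\phi'}\ket\beta$, with $\braket0{\phi'}=c_L$ and $\braket\alpha\beta=c/c_L$, and discard the second factor. Choosing $L=\lceil\Lambda\rceil$, we arrive at our main result. \emph{For all $n\ge2$ and $0<c<1$,}
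\begin{equation}\label{main}
\frac{1+c}{1-c}-\epsilon_n\;\le\;L_n\;\le\;\Big\lceil\frac{1+c}{1-c}\Big\rceil .
\end{equation}
\emph{In particular, $L_n=\lceil\Lambda\rceil$ as soon as $\epsilon_n<\Lambda+1-\lceil\Lambda\rceil$.}

For instance, at $c=1/2$ exact identification fails on about two thirds of long sequences, while three candidates always suffice. Three are also necessary for every $n\ge5$. As another example, consider a laser of known amplitude and phase that is switched on in one of $n$ time bins, and then delivers on average $\mu$ photons per bin. Here $c=e^{-\mu/2}$ and $\Lambda=\coth(\mu/4)$. For short bins $\Lambda\simeq4/\mu$, so the switching time can be confined with certainty to two intervals that together last as long as it takes to emit four photons on average.

One would prefer the list to be a single window. In that case $\Gamma$ is banded:
\begin{equation}\label{band}
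\Gamma_{ik}=0\quad\mbox{for}\quad|i-k|\ge L .
\end{equation}
For $L<n$ this rules out certainty, because $G_{1n}=c^{n-1}>0$. The loss can be computed for any $L\ge1$. Under Eq.~\eqref{band}, $p$ is a trigonometric polynomial of degree less than $L$. The mean of any such polynomial equals its average over the nodes
\begin{equation}\label{nodes}
\theta_l=\frac{(2l+1)\pi}{L},\qquad l=0,\dots,L-1 .
\end{equation}
We thus look for a polynomial that lies below $f_c$ and touches it at the nodes. This is a classical problem of one-sided approximation~\cite{onesided}, and its solution is
\begin{align}
h_{c,L}(\theta)&=\frac{1-c^2}{(1+c^L)^2}\Big|\sum_{m=0}^{L-1}c^me^{im\theta}\Big|^2\nonumber\\
&=f_c(\theta)\,\frac{|1-c^Le^{iL\theta}|^2}{(1+c^L)^2}\,.\label{minorant}
\end{align}
The second line shows that $0\le h_{c,L}\le f_c$, with equality at the nodes. The first shows that the mean of $h_{c,L}$ is $(1-c^L)/(1+c^L)$. Averaging $p\le f_c+\epsilon_n$ over the nodes bounds $P$ by this value plus $\epsilon_n$. In the other direction, restrict the vectors
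\begin{equation}
\ket{u_j}=\frac{\sqrt{1-c^2}}{1+c^L}\sum_{m=0}^{L-1}c^m\ket{j+m},\qquad j\in\mathbb Z,
\end{equation}
to the indices $1,\dots,n$. Each is supported on a window, and $\sum_j\proj{u_j}=T[h_{c,L}]\le G$. Hence \emph{the optimal success probability $P^{\rm W}$ for a single window of length at most $L$ obeys}
\begin{equation}\label{window}
\frac{1-c^L}{1+c^L}\;\le\;P^{\rm W}\;\le\;\frac{1-c^L}{1+c^L}+\epsilon_n .
\end{equation}
For $L=1$ the only node is $\theta=\pi$, and $\ket\theta$ is, up to a sign, the alternating vector of the dual ansatz in Ref.~\cite{exact}.

The same bound limits local protocols, even if they may report arbitrary lists. Suppose that each $E_S$ has a positive partial transpose across every cut of the sequence into a left and a right part. This covers separable measurements, and so all protocols based on single-particle operations and classical communication, including their limits. We show in the Appendix that such measurements satisfy Eq.~\eqref{band}. Consequently, \emph{a local protocol with list size $L$ abstains with probability at least $2c^L/(1+c^L)-\epsilon_n$, and with positive probability whenever $L<n$.} It cannot even exclude one position in every run. This is a strong form of nonlocality without entanglement~\cite{bennett}. For $0<c\le1/2$, where local measurements are optimal for exact identification~\cite{online}, a certain answer takes $n$ candidates locally and at most three collectively.

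The collective advantage does not require storing the sequence. Consider an online receiver that keeps a classical record and a quantum memory, and acts jointly on the memory and each arriving particle. \emph{For $L\ge2$ and $c\le c_L$, a memory of dimension}
\begin{equation}\label{memory}
D=3L-4
\end{equation}
\emph{suffices to produce the lists~\eqref{lists} with no error and no abstention.} The receiver, built in the Appendix, need not know $n$ in advance. It never stops before the change, and on average it reads at most $(5L-3)/4$ mutated particles. For $c\le1/3$, a single qubit of memory thus reduces the list size from $n$ to two.

We close with two intermediate tasks, whose proofs are also in the Appendix. The first is to use arbitrary lists that may be too short for certainty. \emph{For fixed $c$ and $L\ge1$, the optimal success probability $P_n(L)$ satisfies}
\begin{equation}\label{short}
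\begin{gathered}
P_n(L)\ge\min\Big\{1,\frac L\Lambda\Big\}\quad\mbox{for all }n,\\
\limsup_{n\to\infty}P_n(L)\le\frac{16}{\pi^2}\,\frac L\Lambda\,.
\end{gathered}
\end{equation}
Until certainty is reached, $L$ candidates therefore multiply the limiting success probability of Ref.~\cite{exact} by a factor between $L$ and $1.63\,L$.

The second is the task of Ref.~\cite{certified}. The measurement either abstains or returns a guess within distance $\Delta$ of the change point, and one maximizes the probability $Q_n(\Delta)$ that the guess is exactly right. \emph{For fixed $c$ and integer $\Delta\ge0$,}
\begin{equation}\label{cert}
\lim_{n\to\infty}Q_n(\Delta)=\Bigg[\frac1{\Delta+1}\sum_{l=0}^{\Delta}\sqrt{f_c\Big(\frac{(2l+1)\pi}{\Delta+1}\Big)}\,\Bigg]^2 .
\end{equation}
This equals $(1-c)/(1+c)$ for $\Delta=0$ and $(1-c^2)/(1+c^2)$ for $\Delta=1$. The bracket is the midpoint rule for the mean of $\sqrt{f_c}$, the elliptic integral that gives the minimum-error success probability~\cite{qcp}. Each extra unit of tolerance adds one node to the rule.

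In summary, the change point between two known pure states can always be confined to $\lceil(1+c)/(1-c)\rceil$ positions, and for long sequences to no fewer. Two windows and a bounded quantum memory achieve this, whereas single windows and local measurements give no nontrivial guarantee unless they may abstain. We have not determined $L_n$ for short sequences, the exact success probability between the bounds~\eqref{short}, or the least memory that achieves the optimal list size.

\appendix

\section{Proofs for the intermediate tasks}

We begin with Eq.~\eqref{short}. For $L\ge\Lambda$ the lower bound follows from Eq.~\eqref{main}, so let $L<\Lambda$. By Eq.~\eqref{poisson},
\begin{equation}\label{scaled}
\Lambda f_c(\theta)=\frac{1}{\sin^2\frac\theta2+\Lambda^{-2}\cos^2\frac\theta2}
\end{equation}
is nondecreasing in $\Lambda$. Hence $\Lambda f_c\ge Lf_{c_L}$, and $\Gamma=(L/\Lambda)\,T[f_{c_L}]$ satisfies $\Gamma\le G$. It splits into lists of size at most $L$ by Eq.~\eqref{identity}, or trivially if $L=1$, when $c_1=0$ and $\Gamma$ is diagonal. Its success probability is $L/\Lambda$.

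For the upper bound let $L\ge1$ be arbitrary and put $P=P_n(L)$. The lower bound gives $LP\Lambda\ge1$, so there is $\omega\in(0,\pi/2]$ with $\sin^2\omega=1/(LP\Lambda)$. By Eqs.~\eqref{two} and \eqref{scaled},
\begin{align}
P-\epsilon_n&\le\frac2\pi\int_0^{\pi/2}\min\Big\{LP,\frac1{\Lambda\sin^2z}\Big\}\,dz\nonumber\\
&=\frac2\pi\sqrt{\frac{LP}\Lambda}\,\Big(\frac\omega{\sin\omega}+\cos\omega\Big)
\le\frac4\pi\sqrt{\frac{LP}\Lambda}\,.
\end{align}
The last step uses $\omega+\sin\omega\cos\omega\le2\sin\omega$, which follows by integrating $2\cos^2z\le2\cos z$ from $0$ to $\omega$. Letting $n\to\infty$ proves Eq.~\eqref{short}.

We now prove Eq.~\eqref{cert}. The guess $j$ is described by a matrix $\Gamma_j\ge0$ supported on the indices $k$ with $|k-j|\le\Delta$. The constraint is $\sum_j\Gamma_j\le G$, and the objective is $\sum_j(\Gamma_j)_{jj}/n$. Put $M=\Delta+1$ and let $\theta_l$ be the nodes~\eqref{nodes} with $M$ in place of $L$.

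The vector $M^{-1}\sum_le^{-ij\theta_l}\ket{\theta_l}$ agrees with $\ket j$ on all indices within distance $\Delta$ of $j$. The triangle inequality for the seminorm defined by $\Gamma_j$ gives
\begin{equation}
\sqrt{(\Gamma_j)_{jj}}\le\frac1M\sum_l\sqrt{\bra{\theta_l}\Gamma_j\ket{\theta_l}}\,.
\end{equation}
Take the Euclidean norm over $j$ and apply the triangle inequality once more. With $\sum_j\Gamma_j\le G$ and Eq.~\eqref{fejer}, this yields
\begin{equation}\label{certup}
\sqrt{Q_n(\Delta)}\le\frac1M\sum_l\sqrt{f_c(\theta_l)+\epsilon_n}\,.
\end{equation}

To match this bound we write $\sqrt{f_c}$ as a positive mixture of Poisson kernels. For $\tau\ge0$, define $b=b(\tau)\in(0,c]$ by $c(b+1/b)=1+c^2+\tau^2$. Then $|1-ce^{i\theta}|^2+\tau^2=(c/b)|1-be^{i\theta}|^2$. The formula $z^{-1/2}=(2/\pi)\int_0^\infty d\tau/(z+\tau^2)$ gives
\begin{equation}
\sqrt{f_c(\theta)}=\frac{2\sqrt{1-c^2}}{\pi c}\int_0^\infty\frac{b}{1-b^2}\,f_b(\theta)\,d\tau .
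\end{equation}
Replace $f_b$ in this integral by $h_{b,M}$ from Eq.~\eqref{minorant}. The result is a real, even polynomial $q(\theta)=\sum_{|m|\le\Delta}q_me^{im\theta}$ with $0\le q\le\sqrt{f_c}$ and equality at the nodes. In particular, $q_0=M^{-1}\sum_l\sqrt{f_c(\theta_l)}$. Choose $\Gamma_j=\proj{w_j}$, with $\ket{w_j}=\sum_{k=1}^nq_{k-j}\ket k$. Then
\begin{equation}
\sum_{j=1}^n\Gamma_j\le\sum_{j\in\mathbb Z}\proj{w_j}=T[q^2]\le G ,
\end{equation}
and $(\Gamma_j)_{jj}=q_0^2$. Thus $Q_n(\Delta)\ge q_0^2$ for every $n$. Together with Eq.~\eqref{certup}, this proves Eq.~\eqref{cert}.

\section{Local measurements}

We show that positive partial transposes force Eq.~\eqref{band}. Let $|S|\le L$ and $k-i\ge L$. Some $j$ with $i\le j\le k$ is missing from $S$, so $E_S\ket{\Psi_j}=0$. If $j$ is $i$ or $k$, then $(\Gamma_S)_{ik}=0$ at once. Otherwise, cut the sequence just before particle $j$. Across this cut,
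\begin{equation}
\ket{\Psi_j}=\ket{\bar0}\ket{\bar\phi},\quad
\ket{\Psi_i}=\ket\xi\ket{\bar\phi},\quad
\ket{\Psi_k}=\ket{\bar0}\ket\zeta ,
\end{equation}
where the bars denote tensor powers and all vectors are real. Let $F\ge0$ be the transpose of $E_S$ on the left part. We have $\bra{\Psi_j}F\ket{\Psi_j}=\bra{\Psi_j}E_S\ket{\Psi_j}=0$, so $F\ket{\Psi_j}=0$. Therefore
\begin{equation}
(\Gamma_S)_{ik}=\bra{\xi,\bar\phi}E_S\ket{\bar0,\zeta}=\bra{\bar0,\bar\phi}F\ket{\xi,\zeta}=0 .
\end{equation}
Summing over $S$ gives Eq.~\eqref{band}. The upper bound in Eq.~\eqref{window} and the impossibility of $P=1$ for $L<n$ used no other property of windows, so both apply.

The exponential rate $c^L$ of the resulting abstention bound is attained locally. As in the simple protocol of Ref.~\cite{exact}, discriminate $\ket0$ from $\ket\phi$ unambiguously on each particle, with inconclusive probability $c$. Report the compatible positions if there are at most $L$ of them. Their number is at most $1+U+V$, where $U$ and $V$ are the lengths of the inconclusive runs on the two sides of the change. These are dominated by independent variables with distribution $(1-c)c^m$, $m\ge0$, so the protocol abstains with probability at most $[1+L(1-c)]c^L$.

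\section{The online receiver}

The single-particle isometry of the main text lets us assume $c=c_L$. We treat the stream as unending. If it ends after $n$ particles, the receiver continues with copies of $\ket\phi$ that it prepares itself, and deletes any candidates beyond $n$.

Define $K^{xy}=[L(L-1)]^{-1}\sum_a\proj{S_{xya}}$, a matrix indexed by $\mathbb Z$. The left side of Eq.~\eqref{identity} is $\sum_{x\le y}(1-c)c^{y-x}K^{xy}$. At stage $t$ the receiver will hold a classical label $x\le t$, a tentative end of the first window. With it we associate the positive semidefinite matrix
\begin{equation}\label{N}
N^{t,x}=\sum_{y\ge t}c^{y-t}K^{xy}+\sum_{t<x'\le y}(1-c)c^{y-x'}K^{x'y}.
\end{equation}
Separating the term $y=t$ of the first sum and the terms $x'=t+1$ of the second gives
\begin{equation}\label{rec}
N^{t,x}=K^{xt}+c\,N^{t+1,x}+(1-c)\,N^{t+1,t+1}.
\end{equation}
Put $r=t+L-1$, so that $r>t$. We need three facts about $N=N^{t,x}$.

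(i) \emph{If $k\ge r$ and $i>t$, then $N_{ik}=c^{|k-i|}$.} Consider the entry $(i,k)$ of Eq.~\eqref{identity}. Lists with $y<t$ end before $r$ and do not contribute. For $x'\le t\le y$, the entry $K^{x'y}_{ik}$ involves only the second window, so it equals $K^{xy}_{ik}$. Since $\sum_{x'\le t}(1-c)c^{y-x'}=c^{y-t}$, the entry of Eq.~\eqref{identity} coincides with that of Eq.~\eqref{N}.

(ii) \emph{If $k\ge r$ and $i\le t$, then $N_{ik}=c^{k-r}N_{ir}$.} In a contributing list, $i$ lies in the first window because $y\ge t$. That window has at most $L-1$ elements and $k-i\ge L-1$, so $k$ lies in the second. Fix a first window that contains $i$, with length $a$. It ends at or before $t+a-1$. The second window contains $k$ exactly when $k-L+a\le y\le k-1$. Since $k-L+a\ge t+a-1$, all these values of $y$ occur in Eq.~\eqref{N}. Their weights are proportional to $c^y$, so their sum is $c^k$ times a factor independent of $k$.

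(iii) \emph{At most $3L-4$ indices $i\le r$ have $N_{ii}\ne0$.} Such an index lies either in $\{x-L+2,\dots,x\}$ or in $\{t-L+3,\dots,r\}$. These sets have $L-1$ and $2L-3$ elements.

By (iii), there are vectors $\ket{m^{t,x}_i}\in\mathbb C^{3L-4}$, for $1\le i\le r$, whose Gram matrix is the corresponding block of $N^{t,x}$. The receiver maintains the following property. At stage $t$ it has read $r-1$ particles. If it has not stopped and its label is $x$, its unnormalized memory state under hypothesis $k$ is $\ket{m^{t,x}_{\min\{k,r\}}}$, times a factor that depends on the past outcomes but not on $k$. It starts at $t=x=t_0:=2-L$, where $r=1$ and $\ket{m_1^{t,x}}$ is a unit vector by (i).

When particle $r$ arrives, the possible joint states are $\ket{v_k}=\ket{m_k^{t,x}}\ket\phi$ for $k\le r$, and $\ket{v_{r+1}}=\ket{m_r^{t,x}}\ket0$ for all $k>r$. By (i) and (ii), $N_{i,r+1}=cN_{ir}$ for $i\le r$, and $N_{r+1,r+1}=N_{rr}=1$. The Gram matrix of $\ket{v_1},\dots,\ket{v_{r+1}}$ is therefore the corresponding block of $N^{t,x}$. By Eq.~\eqref{rec}, the map
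\begin{equation}
\begin{split}
\ket{v_k}\mapsto{}&\bigoplus_{a=1}^{L-1}\frac{\braket{S_{xta}}{k}}{\sqrt{L(L-1)}}\;\oplus\;\sqrt c\,\ket{m_k^{t+1,x}}\\
&\oplus\;\sqrt{1-c}\,\ket{m_k^{t+1,t+1}}
\end{split}
\end{equation}
preserves inner products, so it extends to an isometry (compare Ref.~\cite{cjw}). The receiver applies it and measures which summand is occupied. For one of the first $L-1$ summands, it stops and announces the positive elements of $S_{xta}$. Otherwise it moves to stage $t+1$, with label $x$ or $t+1$ according to the outcome, and the property is preserved. Since $S_{xta}$ has no element beyond $r$, no hypothesis $k>r$ triggers a stop. An announced list thus always contains the change point.

It remains to check that the receiver stops. The records that reach stage $y$ with a label $x>t_0$ have total squared amplitude $(1-c)c^{y-x}$. For the initial label the total is $c^{y-t_0}=\sum_{x\le t_0}(1-c)c^{y-x}$. First windows with $x\le t_0$ contain no positive index, and neither do lists with $y<t_0$. The lists are therefore announced with exactly the probabilities given by the diagonal of Eq.~\eqref{identity}, and these sum to one for every $k\ge1$. This proves Eq.~\eqref{memory}.

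Finally, $S_{xya}$ is announced on reading particle $y+L-1$, that is, after $y-k+L$ mutated particles. Under the weights of Eq.~\eqref{identity} and for given $k$, the variables $a$ and $g$ are independent with means $L/2$ and $(L-1)/2$, and $k$ is equally likely to be any of the $L$ elements of the list. The sum of $y-k$ over these elements is
\begin{equation}
ag+\frac{a(a-1)}2-\frac{(L-a)(L-a+1)}2\,.
\end{equation}
Since $a$ and $L-a$ have the same distribution, its mean is $L(L-3)/4$. The mean number of mutated particles read from an unending stream is thus $L+(L-3)/4=(5L-3)/4$.

\end{document}
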